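\documentclass[preprint,11pt]{elsarticle}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ai}{\operatorname{Ai}}
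\begin{document}
\begin{frontmatter}
\title{Sharp pole rigidity for near-best rational approximation of the exponential and the $\varphi$-functions on infinite sectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Xue and Zhang proved that the scaled pole measures of any root-optimal sequence of rational approximants to the exponential on an infinite sector converge weakly to an equilibrium measure on an arc. We prove a finite-degree form of this law, of optimal order. It holds on every fixed sector of opening less than $\pi$, including the half-line, for the exponential and for each fixed $\varphi$-function. If an approximant of degree at most $n$ has $e^\Delta$ times the best error, then its scaled pole measure lies within $O((1+\Delta)/n)$ of the equilibrium measure in the bounded-Lipschitz metric, and all but $O(1+\Delta)$ poles can be matched with individual quantiles. We also find the least asymptotic loss of accuracy caused by scaled poles tending to finitely many given points off the arc and the sector. This gives the sharp threshold for $\Delta$ below which, in large degree, no exceptional pole occurs. In particular, all poles of best approximants recede from the sector at a linear rate, which answers a question of Schmelzer. The proofs attach to an arbitrary approximant a holomorphic function of size $O(e^\Delta)$ on a fixed annulus.
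\end{abstract}
\end{frontmatter}

\section{Introduction}

Rational approximants met in practice are seldom optimal; their error usually exceeds the best one by a moderate factor \cite[\S5]{Tre}. How far can a given loss of accuracy move the poles, and how many of them can it release from their limiting arc? We answer both questions for the exponential and the $\varphi$-functions on an infinite sector. The main estimate concerns a \emph{single} approximant, of which only the degree and the error are known.

Fix an opening $0\le\beta<\pi$ and an integer $L\ge0$, and put
\[
 \Sigma_\beta=\{re^{i\theta}:r\ge0,\ |\theta|\le\beta/2\}\cup\{\infty\},
 \qquad \varphi_L(x)=\sum_{j\ge0}\frac{x^j}{(j+L)!}.
\]
The target is $f_h(z)=\varphi_L(-hz)$, where $h>0$ and $f_h(\infty)=0$. The exponential is the case $L=0$. Let $\RR_n$ be the set of complex rational functions with at most $n$ poles, none of them in $\Sigma_\beta$. Poles and zeros are always counted with multiplicity. The best uniform error
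\[
 \eps_n=\inf_{r\in\RR_n}\|f_h-r\|_{\Sigma_\beta}
\]
is positive, attained, and independent of $h$; the proofs of \cite[Propositions~2.1 and 2.2]{XZ} apply for every $L$. The \emph{excess} of $r\in\RR_n$ is
\[
 \Delta_n(r)=\log\bigl(\|f_h-r\|_{\Sigma_\beta}/\eps_n\bigr)\ge0 .
\]

\subsection{The weak law and the quantitative question}
For $L=0$, Gonchar and Rakhmanov \cite{GR} found the limit $\rho_\beta\in(0,1)$ of $\eps_n^{1/n}$. Xue and Zhang \cite[Theorem~1.1]{XZ} constructed a probability measure $\nu_\beta$ on a compact analytic arc $\Gamma_\beta\subset\C\setminus\Sigma_\beta$ and proved, again for $L=0$, that
\begin{equation}\label{eq:weak}
 \Delta_n(r_n)=o(n)\quad\Longrightarrow\quad
 \mu_n(r_n):=\frac1n\sum_{p\text{ a pole of }r_n}\delta_{hp/n}\ \to\ \nu_\beta\quad\text{weakly}.
\end{equation}
They showed that this hypothesis admits no rate depending on $n$ and $\beta$ alone. They left open whether a rate holds for best approximants, or under a bound on the error loss \cite[Appendix~C.5]{XZ}.

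Parametrize $\Gamma_\beta$ by mass, so that $\zeta:[0,1]\to\Gamma_\beta$ satisfies $\nu_\beta(\zeta[0,x])=x$. For small $\alpha>0$, the map $\zeta$ extends conformally to the lens
\[
 \cL_\alpha=\{x+iy:0<x<1,\ |y|<\alpha\hat x\},\qquad \hat x=\min(x,1-x).
\]
The \emph{scaled poles} of $r\in\RR_n$ are the numbers $hp/(n+\frac12)$. We write $d_{\rm BL}(\mu,\nu)$ for the supremum of $|\int F\,d(\mu-\nu)|$ over $\|F\|_\infty+\operatorname{Lip}F\le1$, with the chordal metric on the sphere.

\begin{theorem}[Linear pole rigidity]\label{thm:linear}
For every sufficiently small $\alpha>0$ there is $C=C(\beta,L,\alpha)$ such that the following holds. Let $n\ge1$, $h>0$, $r\in\RR_n$, and $k=1+\Delta_n(r)$. Then some $m'\ge n-Ck$ of the scaled poles of $r$ can be listed as $\zeta(x_j+iy_j)$, $1\le j\le m'$, with $x_j+iy_j\in\cL_\alpha$ and
\begin{equation}\label{eq:match}
 |nx_j-j|\le Ck,\qquad n|y_j|\le Ck\log\Bigl(2+\frac nk\Bigr),\qquad \sum_{j=1}^{m'}|y_j|\le Ck .
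\end{equation}
Moreover,
\begin{equation}\label{eq:BL}
 \boxed{\;d_{\rm BL}\bigl(\mu_n(r),\nu_\beta\bigr)\le C\,\frac{1+\Delta_n(r)}{n}.\;}
\end{equation}
This order is optimal: for every $0\le D\le n$, some $r\in\RR_n$ has $\Delta_n(r)\le D$ and $d_{\rm BL}(\mu_n(r),\nu_\beta)\ge(1+D)/(Cn)$.
\end{theorem}

The law \eqref{eq:weak} follows from \eqref{eq:BL}, now for every $L$. The logarithm in \eqref{eq:match} cannot be omitted (Remark~\ref{rem:log}).

Theorem~\ref{thm:linear} bounds the number of exceptional poles up to a constant factor. The next result gives the exact cost of each one. Let $G$ be the Green potential of $\nu_\beta$ in $\C\setminus\Sigma_\beta$. For $z\notin\Sigma_\beta\cup\Gamma_\beta$ define the \emph{price}
\begin{equation}\label{eq:price}
 \cP(z)=\log\frac1{\rho_\beta}-G(z)+\frac{d}{ds}G(sz)\Big|_{s=1},
 \qquad \Delta_\beta=\inf\cP .
\end{equation}
Neither quantity depends on $L$. Lemma~\ref{lem:annulus} shows that $0<\Delta_\beta\le\cP<\log(1/\rho_\beta)$.

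\begin{theorem}[The price of exceptional poles]\label{thm:price}
\textup{(i)} For every $\delta>0$ and every open neighborhood $U$ of $\Gamma_\beta$ there is $c>0$ with the following property. If $r\in\RR_n$ has $m$ poles and $1+\Delta_n(r)\le cn$, then
\[
 (n-m)\log\frac1{\rho_\beta}+\sum_{\text{scaled poles }z\notin U}\cP(z)\le(1+\delta)\Delta_n(r)+\delta .
\]
\textup{(ii)} For any $z_1,\dots,z_l\in\C\setminus(\Sigma_\beta\cup\Gamma_\beta)$ there are $r_n\in\RR_n$ having $l$ scaled poles that tend to $z_1,\dots,z_l$, with $\Delta_n(r_n)\to\sum_j\cP(z_j)$.
\end{theorem}

\begin{theorem}[Sharp threshold for rigidity of all poles]\label{thm:threshold}
Let $r_n\in\RR_n$ and $\limsup\Delta_n(r_n)<\Delta_\beta$. For all large $n$, $r_n$ has exactly $n$ poles, and its scaled poles can be numbered so that
\begin{equation}\label{eq:all}
 |z_j-\zeta(j/n)|\le C\,n^{-2/3}\min(j,n+1-j)^{-1/3},\qquad 1\le j\le n,
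\end{equation}
with $C$ independent of $n$ and $j$. The hypothesis holds for best approximants, and also for the best approximants with real coefficients. The statement is false if $\Delta_\beta$ is replaced by any larger number.
\end{theorem}

\subsection{What is borrowed and what is new}
The closest earlier result is \eqref{eq:weak}. We take from \cite{XZ} the construction of the equilibrium, quoted as Proposition~\ref{prop:eq}, but we do not use their rigidity theorem. On the half-line, the weak law was announced by Stahl and Schmelzer \cite{SS}, and Schmelzer \cite{Sch} proved the root rate for $\varphi_L$. Baratchart, Stahl, and Yattselev \cite{BSY} proved a weak law for root-optimal approximants to a fixed multivalued function, by potential theory on a Riemann surface. Section~\ref{sec:price} follows their idea of lifting the problem to such a surface. These pole laws give neither a rate nor a count of the exceptional poles beyond $o(n)$. Strong asymptotics, as in Aptekarev \cite{Apt} and Yattselev \cite{Yat}, are far more precise, but they concern particular approximants whose denominators satisfy orthogonality relations.

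The main step here is to expand an \emph{arbitrary} approximant in a fundamental system of holomorphic vectors. The maximum principle bounds the coefficients by $Ce^{\Delta}$. Near the arc, the denominator is then a sum of two exponentials whose amplitudes have only $O(1+\Delta)$ zeros. This structure gives a linear discrepancy bound, where estimates of Erd\H os--Tur\'an type \cite{AB} would give a square root.

Several tools come from elsewhere. The expansion is modeled on the linear-fractional description of Hankel-norm approximants \cite{AAK,Glo}. The fundamental system uses the Airy matching of Riemann--Hilbert analysis \cite{DKMVZ,Apt}, a condenser Szeg\H o function as in \cite{Yat}, and a $\bar\partial$ correction as in \cite{MM}. Rational functions are recovered by the Faber transform \cite{Ell}. We damp the error at the corners as Mi\~na-D\'iaz, Rubin, and Wennman \cite{MRW} do for polynomials. Zeros are counted by combining the theorems of Jensen and Rolle, in the spirit of \cite{KY}.

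\subsection{Consequences and plan of the paper}
Schmelzer \cite[\S5]{Sch} asks whether all poles of the best half-line approximants to $\varphi_L$ escape, and identifies this as an open case of \cite[Conjecture~1]{SS}. In \cite[\S5.2]{XZ}, escape is obtained for specially selected sequences when $\beta>0$. Corollary~\ref{cor:escape} proves it for the best approximants themselves, for all $\beta$ and $L$.

Section~\ref{sec:setup} introduces the annulus, and Section~\ref{sec:param} relates approximants to holomorphic functions on it. Section~\ref{sec:rigid} proves \eqref{eq:match} and \eqref{eq:BL}. Section~\ref{sec:price} proves Theorems~\ref{thm:price} and \ref{thm:threshold}, and Section~\ref{sec:cons} treats optimality and escape. Two auxiliary lemmas are proved in \ref{app:aux}.

\section{The scaled problem and its annulus}\label{sec:setup}

We fix the scaling, quote the equilibrium, and introduce three coordinates: $t$ along the arc, $\eta$ at its endpoints, and $w$ on a double cover. Positive constants $C,c$ may change from line to line. They do not depend on $n$, and in Section~\ref{sec:rigid} they do not depend on the approximant.

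Put $N=n+\frac12$ and $\rho=\rho_\beta=e^{-2\ell}$. By dilation we take $h=N$ and write $f=f_N$, so that scaled poles are just poles. Split the target as
\[
 f=J+H,\qquad J(z)=(-Nz)^{-L}e^{-Nz},
\]
where $H$ is a polynomial in $1/z$. With $\gamma=2-\beta/\pi$, the map $z=-u^\gamma$ takes $\HH=\{\Rea u>0\}$ conformally onto $\C\setminus\Sigma_\beta$. We regard functions of $z$ as functions of $u$, and write $\partial\HH=i\R\cup\{\infty\}$.

\begin{proposition}[The sector equilibrium {\cite[Lemmas~3.2 and 3.4, Proposition~3.5, Theorem~3.7]{XZ}}]\label{prop:eq}
There are a simple analytic arc $\Gamma\subset\HH$ and a probability measure $\lambda$ on it, both invariant under conjugation, whose images in the $z$-plane are $\Gamma_\beta$ and $\nu_\beta$. The arc runs from its lower endpoint $a_-$ to $a_+=\overline{a_-}$ and crosses $\R$ once. The functions
\[
 g(u)=\int\log\frac{u+v}{u-v}\,d\lambda(v),\qquad \Phi(u)=g(u)-\tfrac12u^\gamma-\ell
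\]
have the following properties, where $+$ denotes the left side of $\Gamma$.
\begin{enumerate}
\item[\textup{(i)}] $(\Phi')^2$ is holomorphic in $\HH$, and its only zeros there are simple zeros at $a_\pm$.
\item[\textup{(ii)}] On $\Gamma$ one has $\Rea\Phi=0$, $\Phi'_+=-\Phi'_-$, and $d\lambda=\Phi'_+\,du/(\pi i)$.
\item[\textup{(iii)}] Two conjugate tails, on which $\Rea\Phi>0$, extend $\Gamma$ to a simple piecewise analytic contour $\cF\subset\HH$. They end along rays with $\pi/(2\gamma)<|\arg u|<\pi/2$.
\end{enumerate}
\end{proposition}

Let $\HH_+$ and $\HH_-$ be the left and right sides of $\cF$. The side $\HH_+$ borders the imaginary axis. Let $\cA$ be the surface obtained by gluing two copies of $\HH\setminus\Gamma$ crosswise along $\Gamma$, and let $u\mapsto u^*$ exchange the sheets. We identify $\HH\setminus\Gamma$ with the first sheet. The words even and odd, for functions on $\cA$, refer to this exchange; thus $\Phi'$ is odd.

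At an endpoint $a$, the equation $\frac23\eta^3=\int_a^u\Phi'$ defines an odd local coordinate $\eta$ on $\cA$. Positivity of $\lambda$ gives $\Rea\Phi<0$ on both sides of $\Gamma$. We can therefore choose the cube root so that the first sheet is $\Rea\eta>0$. After a local deformation, the tail starts along $\eta>0$.

The mass coordinate is $t=(\pi i)^{-1}\int_{a_-}^u\Phi'_+$. Near $a_-$ we have $\eta^2=-(3\pi t/2)^{2/3}$, and near $a_+$ the same holds with $1-t$. Elsewhere on $\Gamma$, $dt/du\ne0$. Hence the inverse $u(t)$ is univalent on $\cL_{6\alpha}$ for every sufficiently small $\alpha\le1/12$, and there
\begin{equation}\label{eq:lens}
 |u'(x+iy)|\asymp\hat x^{-1/3},\qquad \Rea\Phi(u(x+iy))=-\pi|y| .
\end{equation}
We fix such an $\alpha$, take $\zeta(t)=-u(t)^\gamma$, and identify each lens with its image in $\HH$. The plus side is $y>0$.

The periods of $g'$ are multiples of $2\pi i$, so $\Psi=e^{-g}$, normalized by $\Psi(\infty)=1$, is single-valued off $\Gamma\cup(-\Gamma)$. Since $g'(-u)=g'(u)$ and $\Rea g=G$ in $\HH$,
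\[
 \Psi(-u)=1/\Psi(u),\qquad |\Psi|<1\ \text{in }\HH,\qquad |\Psi|=1\ \text{on }\partial\HH .
\]
The winding number of $\Psi$ along $\partial\HH$ is one.

\begin{lemma}[Annulus coordinate and Szeg\H o function]\label{lem:annulus}
\textup{(i)} The function $w=\Psi\exp(ug'/\gamma)$ maps $\cA$ conformally onto $\rho<|w|<1$, with the boundary of the first sheet going to $|w|=1$. It satisfies $w(u^*)=-\rho/w(u)$, $w(\infty)=1$, and $w(0)=-1$. On the first sheet, $\cP=\log(|w|/\rho)$.

\textup{(ii)} There is a function $\psi$, holomorphic in $\rho<|w|<1/\rho$, with real Laurent coefficients and purely imaginary on $|w|=1$, such that $\psi(u)+\psi(u^*)=\gamma L\log(u/|a_+|)$.
\end{lemma}

\begin{proof}
(i) By Proposition~\ref{prop:eq}, $g'$ and $\Psi$ continue holomorphically to $\cA$, with $g'(u)+g'(u^*)=\gamma u^{\gamma-1}$. The product $\Psi(u)\Psi(u^*)e^{u^\gamma}$ is a constant of modulus $\rho$. By symmetry and the winding number, $\Psi$ is real on $\R$ and $\Psi(0)=-1$. It thus has opposite signs on the two sides of the real crossing, and the constant is $-\rho$. This gives $w(u)w(u^*)=-\rho$.

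On $\partial\HH$ the function $ug'$ is purely imaginary, and it vanishes at $0$ and $\infty$. So $w$ winds once around the unit circle along the first boundary, and once negatively around $|w|=\rho$ along the second. The argument principle shows that $w$ is a bijection onto the annulus. Finally, $\log|w|=-G+\Rea(ug')/\gamma$, and the last term is the derivative in \eqref{eq:price}.

(ii) The right side is even, so it equals $\sum_{j\ge0}p_j\{w^j+(-\rho/w)^j\}$, with real $p_j$ by symmetry. The map $u\mapsto|a_+|^2/u$ exchanges $a_\pm$ and lifts to an automorphism of the annulus. It preserves the constant Laurent coefficient and changes the sign of our function, so $p_0=0$. Take
\[
 \psi=\sum_{j\ge1}\frac{p_j}{(-\rho)^{-j}-1}\,(w^{-j}-w^j).\qedhere
\]
\end{proof}

The closure of the first sheet avoids $|w|=\rho$, which proves $\Delta_\beta>0$. Errors will be measured against
\[
 E_n=\rho^N\bigl(N|a_+|^\gamma\bigr)^{-L}.
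\]
We also put $\kappa=2$ if $\beta=0$, and $\kappa=1$ if $\beta>0$.

\section{A holomorphic parametrization of approximants}\label{sec:param}

We first build three holomorphic vectors $Y_0=Y_++Y_-$ with known asymptotics. An approximant then determines a bounded row vector $V$, and hence a function $\sigma$ on the annulus. Conversely, a suitable $\sigma$ produces approximants.

\subsection{The fundamental system}
Let $\chi=\sqrt{(u-a_+)(u-a_-)}/(u+1)$, cut along $\Gamma$, with $\chi(\infty)=1$. It is odd on $\cA$. Since $\chi$ and $\Psi$ both wind once around $\Gamma$, the function $q=(\Psi/\chi)^{1/2}e^\psi$, with $q(\infty)=1$, is holomorphic and zero-free in $\HH\setminus\Gamma$ and near $\partial\HH$. On $\partial\HH$ it has modulus $|\chi|^{-1/2}$ and winding number zero. With the odd function $\tau=\frac12\{\psi(u)-\psi(u^*)\}$, define on the first sheet
\[
 b_0=q\Psi^n(J/E_n)^{1/2}=\chi^{-1/2}e^{-N\Phi+\tau}.
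\]
Let $b_\pm$ be the continuation of $b_0$ to the whole lens from the $\pm$ side. By Proposition~\ref{prop:eq}(ii), $\omega=\chi_+b_+b_-$ is a unimodular constant, and it is real by symmetry. Put $b_*=\omega/(\chi b_0)$. Then $b_\mp=\pm b_*$ on the $\pm$ side of the lens, and
\begin{equation}\label{eq:ratio}
 |b_*/b_0|=e^{2\Rea(N\Phi-\tau)},\qquad b_-/b_+=\omega'e^{2\pi iNt-2\tau_+},
\end{equation}
with a unimodular constant $\omega'$. The corresponding columns are
\[
 \mathbf b_0=b_0\binom1\chi,\qquad \mathbf b_*=b_*\binom1{-\chi},\qquad \mathbf b_\pm=b_\pm\binom1{\chi_\pm}.
\]

Near an endpoint, $\mathbf b_0=\mathsf E\,(\eta^{-1/2},\eta^{1/2})^{\mathsf T}e^{-2N\eta^3/3}$, where $\mathsf E$ is a unimodular constant times
\[
 \begin{pmatrix}\cosh\tau&\chi^{-1}\sinh\tau\\ \chi\sinh\tau&\cosh\tau\end{pmatrix}
 \begin{pmatrix}(\eta/\chi)^{1/2}&0\\0&(\chi/\eta)^{1/2}\end{pmatrix}.
\]
All entries are even, so $\mathsf E$ is a holomorphic invertible function of $u$. Let $\iota_0=0$, and let $\iota_\pm$ be the sign of $\Ima\eta$ on the $\pm$ bank of $\Gamma$. For $j\in\{0,+,-\}$ put
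\begin{gather*}
 A_0=\Ai,\qquad A_\pm(x)=-e^{2\pi i\iota_\pm/3}\Ai(e^{2\pi i\iota_\pm/3}x),\\
 \mathbf a_j=2\sqrt\pi\,\mathsf E\binom{N^{1/6}A_j(N^{2/3}\eta^2)}{-N^{-1/6}A_j'(N^{2/3}\eta^2)},\qquad
 S_j=\Bigl\{\Bigl|\arg\eta-\frac{2\pi\iota_j}3\Bigr|<\frac\pi2-\frac\alpha{10}\Bigr\}.
\end{gather*}
The connection formula \cite[Eq.~9.2.12]{DLMF} gives $\mathbf a_0=\mathbf a_++\mathbf a_-$. In closed subsectors of $|\arg x|<\pi$, the functions $2\sqrt\pi\Ai(x)$ and $-2\sqrt\pi\Ai'(x)$ equal $x^{\mp1/4}e^{-2x^{3/2}/3}(1+O(|x|^{-3/2}))$ \cite[Eqs.~9.7.5--9.7.6]{DLMF}. Substitution shows that $A_j$ obeys the same formulas in closed subsectors of $|\arg x-4\pi\iota_j/3|<\pi$. Hence, with $\mathbf b_j$ continued analytically to $S_j$,
\begin{equation}\label{eq:airy}
 \mathbf a_j=\mathbf b_j\bigl(1+O(N^{-1}|\eta|^{-3})\bigr)\ \text{in each component},\qquad \eta\in S_j,\ N|\eta|^3\ge1 .
\end{equation}

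Fix a small $d_*>0$, and let $\HH'$ be $\HH$ without the two disks $|\eta|\le d_*/2$. Let $\mathcal U$ be a neighborhood in $\HH'$, of small constant width, of the tails, so that $\Rea\Phi\ge c(1+|u|)$ on $\mathcal U$. Cover $\HH$ by the following charts. In each, two of the three columns in $P_0=P_++P_-$ are prescribed.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Chart & Columns\\
\midrule
$O_a=\{|\eta|<d_*\}$, for $a=a_\pm$ & $P_+=\mathbf a_+$,\quad $P_-=\mathbf a_-$\\
$O_\Gamma=\cL_{5\alpha}\cap\HH'$ & $P_+=\mathbf b_+$,\quad $P_-=\mathbf b_-$\\
$O_\pm=\bigl((\HH_\pm\cap\HH')\cup\mathcal U\bigr)\setminus\overline{\cL_{\alpha/2}}$ & $P_0=\mathbf b_0$,\quad $P_\mp=\pm\mathbf b_*$\\
\bottomrule
\end{tabular}
\end{center}

\begin{proposition}[Fundamental system]\label{prop:system}
For large $n$ there is a holomorphic invertible matrix $Y=(Y_+,Y_-)$ on $\HH$, with $Y(\bar u)=\overline{Y(u)}$, such that on each chart $O$
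\[
 Y_j=R_OP_j\quad(j=0,+,-),\qquad R_O=I+O(1/n),
\]
where $Y_0=Y_++Y_-$ and $R_O$ is holomorphic. The factors $R_\pm$ of the charts $O_\pm$ tend to $I$ at infinity, and $R_+$ extends holomorphically to the left half-plane with the same bound.
\end{proposition}

\begin{proof}
Let $P^O=(P_+,P_-)$ on $O$. We claim that $P^O(P^{O'})^{-1}=I+O(n^{-1}e^{-|u|})$ on every overlap. This quotient may be computed from any two of the three columns. For overlaps with $O_a$, use the two columns prescribed in the other chart and apply \eqref{eq:airy}. On $O_+\cap O_-$, the pairs $(P_0,P_-)$ are $(\mathbf b_0,\mathbf b_*)$ and $(\mathbf b_0,\mathbf b_*+\mathbf b_0)$, so the quotient is $I+O(|b_0/b_*|)$. On $O_\pm\cap O_\Gamma$ it is likewise $I+O(|b_*/b_0|)$. The claim follows from \eqref{eq:ratio}, \eqref{eq:lens}, and the bound $\Rea\tau\le C$ on $\mathcal U$.

Take a conjugation-symmetric smooth partition of unity $\theta_O$ with bounded gradients, and put $P=\sum\theta_OP^O$. Then
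\[
 W=(\bar\partial P)P^{-1}=\sum\bar\partial\theta_O\,(P^OP^{-1}-I)=O(n^{-1}e^{-|u|}).
\]
Near $i\R$ we have $P=P^{O_+}$ and $W=0$; extend $W$ by zero to $\C$. For large $n$ the equation
\[
 R(u)=I-\frac1\pi\iint\frac{R(v)W(v)}{u-v}\,dA(v)
\]
has a unique bounded continuous solution, by contraction. This solution is $I+O(1/n)$, tends to $I$ at infinity, and satisfies $\bar\partial R=-RW$. Therefore $Y=RP$ is holomorphic, and $R_O=RP(P^O)^{-1}$ has the stated properties. The symmetry of $Y$ follows from that of the charts and the uniqueness of $R$.
\end{proof}

\subsection{Three amplitudes on the annulus}
Let $\cA_0$ be the first sheet. Let $\cA_\pm$ be the union of the lift of $\cL_{5\alpha}$ through the $\pm$ bank, the second-sheet points over $O_\mp$, and the sectors $S_\pm\cap\{|\eta|<d_*\}$ at both endpoints. These three domains cover $\cA\setminus\{a_\pm\}$. Each $b_j$ is holomorphic on $\cA_j$, and $b_\mp(u^*)=\pm b_*(u)$ for $u\in O_\pm$.

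For a holomorphic row $V=(V_1,V_2)$ on $\HH$, define
\[
 X_j=VY_j\ \text{on }\HH,\qquad s_j=X_j/b_j\ \text{on }\cA_j,\qquad \sigma=V_1+\chi V_2\ \text{on }\cA .
\]
Proposition~\ref{prop:system} gives
\begin{equation}\label{eq:outer}
 \bigl(s_0(u),\,s_\mp(u^*)\bigr)=VR_\pm\begin{pmatrix}1&1\\ \chi&-\chi\end{pmatrix},\qquad u\in O_\pm .
\end{equation}
At an endpoint $a$, put $\tilde\sigma=VR_{O_a}(1,\chi)^{\mathsf T}$ and $M(d)=\sup_{|\eta|<d}|\tilde\sigma|$. The next lemma says that the amplitudes $s_j$ are close to $\sigma$, and exponentially close to one another.

\begin{lemma}[Comparison of the amplitudes]\label{lem:amp}
Suppose that $\|V\|=\sup_\HH|V|<\infty$.
\begin{enumerate}
\item[\textup{(i)}] Over $\HH'$ one has $s_j=\sigma+O(\|V\|/n)$ on $\cA_j$, with $\overline{\cL_{\alpha/2}}$ omitted when $j=0$.
\item[\textup{(ii)}] For $|\eta|<d_*$ one has $\tilde\sigma=\sigma+O(\|V\|/n)$. If also $\eta\in S_j$ and $N|\eta|^3\ge1$, then $|s_j-\tilde\sigma|\le CM(|\eta|)/(N|\eta|^3)$.
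\item[\textup{(iii)}] If $j,j',j''$ are distinct and $u\in\cA_j\cap\cA_{j'}$, then $u^*\in\cA_{j''}$, $\Rea\Phi(u)\ne0$, and $|s_j(u)-s_{j'}(u)|\le Ce^{-2N|\Rea\Phi(u)|}|s_{j''}(u^*)|$.
\item[\textup{(iv)}] $|s_0|\le C\|V\|$ on the whole first sheet.
\end{enumerate}
\end{lemma}

\begin{proof}
The two summands of $\tilde\sigma$ are its even and odd parts, so each has modulus at most $M(|\eta|)$. Thus \eqref{eq:airy} gives (ii). Part (i) follows from (ii), from \eqref{eq:outer}, and from the same formula in $O_\Gamma$.

For (iii), divide $X_0=X_++X_-$ by $b_j$. The overlap $\cA_0\cap\cA_\pm$ lies where $\Rea\Phi<0$, and there $s_0-s_\pm=\pm(b_*/b_0)s_\mp(u^*)$. The overlap $\cA_+\cap\cA_-$ consists of points $u^*$ with $u$ near a tail and $\Rea\Phi(u)>0$, and there $s_-(u^*)-s_+(u^*)=(b_0/b_*)s_0(u)$. Now use \eqref{eq:ratio}.

Over $\HH'$, part (iv) follows from (i) and (iii). In $O_a$ it follows from the bounds $|\Ai(x)|\le C|x|^{-1/4}|e^{-2x^{3/2}/3}|$ and $|\Ai'(x)|\le C(1+|x|)^{1/4}|e^{-2x^{3/2}/3}|$, valid for $|\arg x|\le\pi$.
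\end{proof}

\subsection{From an approximant to a bounded vector}
Let $r\in\RR_n$ have the poles $u_1,\dots,u_m\in\HH$, and let $B(u)=\prod(u-u_j)/(u+\bar u_j)$. The functions
\begin{equation}\label{eq:X}
 X_0=(J/E_n)^{1/2}B,\qquad X_+=X_0\,\frac{r-H}J,\qquad X_-=X_0\,\frac{f-r}J
\end{equation}
are holomorphic in $\HH$, and $X_0=X_++X_-$. They therefore arise from the row $V=(X_+,X_-)Y^{-1}$. The zeros of $X_0$ are exactly the poles of $r$.

\begin{proposition}[A priori bound]\label{prop:apriori}
If $n$ is large, $k\ge1$, and $\|f-r\|_{\Sigma_\beta}\le e^kE_n$, then $\|V\|\le Ce^k$.
\end{proposition}

\begin{proof}
By the definitions,
\begin{equation}\label{eq:s}
 s_0=\frac B{q\Psi^n},\qquad s_-(u^*)=\omega\chi q\Psi^nB\,\frac{f-r}{E_n}\quad(u\in O_+).
\end{equation}
For $u\in O_-$, the second formula gives $s_+(u^*)$ when $f$ is replaced by $H$. The function $Br$ is bounded in $\HH$, $f$ is bounded in $O_+$, and $H$ is bounded in $O_-$. The two matrices in \eqref{eq:outer} have bounded inverses. So $V$ is bounded in $\HH$, by a constant that may depend on $r$ and $n$, and it is continuous up to $i\R$. On that axis,
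\begin{equation}\label{eq:bdry}
 |s_0|=|\chi|^{1/2},\qquad |s_-(u^*)|=|\chi|^{1/2}|f-r|/E_n .
\end{equation}
Hence $|V|\le Ce^k$ on $i\R$, and the Phragm\'en--Lindel\"of principle completes the proof.
\end{proof}

Write $\langle F\rangle_\varrho$ for the mean of $F$ over $|w|=\varrho$, and put $\Lambda=\frac12\langle\log|\chi|\rangle_1$. Fix $\varrho_0<1$ so that $\varrho_0\le|w|<1$ lies in the first sheet, outside the lens and the endpoint disks. The function $s_0$ has winding number $m-n$ on $|w|=1$. Jensen's formula therefore gives
\begin{equation}\label{eq:jensen}
 \langle\log|s_0|\rangle_\varrho=\Lambda+(n-m)\log\frac1\varrho+\sum_{|w(u_j)|>\varrho}\log\frac{|w(u_j)|}\varrho\ \ge\Lambda,
 \qquad\varrho_0\le\varrho\le1 .
\end{equation}

\subsection{From a function on the annulus to approximants}
In this subsection $V$ is fixed, and the constants may depend on it.

\begin{proposition}[Realization]\label{prop:real}
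Let $\sigma$ be holomorphic near $\rho\le|w|\le1$, with no zeros and winding number zero on $|w|=1$. Define $V$ by $\sigma=V_1+\chi V_2$, and put $\cT(w)=|\sigma(-\rho/w)/\sigma(w)|$. For large $n$ there is $r_n\in\RR_n$ whose poles are those of $X_-/X_0$, and
\[
 \limsup_{n\to\infty}\frac{\|f-r_n\|_{\Sigma_\beta}}{E_n}\le\max\Bigl\{\kappa\max_{|w|=1}\cT,\ \gamma\cT(1),\ \gamma\cT(-1)\Bigr\}.
\]
If $\sigma$ has real Laurent coefficients, then $r_n$ has real coefficients.
\end{proposition}

\begin{proof}
We construct a meromorphic approximant in $\HH$ and keep its principal parts.

\emph{The meromorphic error.} The functions $V_1$ and $\chi V_2$ are the even and odd parts of $\sigma$, so $V$ is holomorphic near $\HH\cup\partial\HH$. On $\partial\HH$ we have $s_0=\sigma+O(1/n)$. Thus $(J/E_n)^{-1/2}X_0=q\Psi^ns_0$ has winding number $n$, and $\tilde r=f-JX_-/X_0$ has at most $n$ poles in $\HH$. Let $\cE=f-\tilde r$ in $\HH_+$ and $\cE=H-\tilde r$ in $\HH_-$. In $O_\pm\cap\HH_\pm$,
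\begin{equation}\label{eq:err}
 \cE=\frac{\omega E_n}{\chi q^2\Psi^{2n}}\,\frac{s_\mp(u^*)}{s_0(u)} .
\end{equation}
Choose a closed disk $\mathcal D$ in the left half-plane so large that the rest of that half-plane is spherically close to $\partial\HH$. By \eqref{eq:outer} and Proposition~\ref{prop:system}, $\cE$ continues boundedly across $i\R$ as far as $\partial\mathcal D$. There $|\Psi|\ge e^c$, so $|\cE|\le CE_ne^{-cn}$. Put
\[
 \cE_1(u)=\frac1{2\pi i}\int_\cF\frac{J(v)\,dv}{v-u}+\sum_{\text{poles of }\tilde r}\operatorname{Res}_v\frac{\tilde r(v)}{v-u}.
\]
This function has the same jump on $\cF$ and the same principal parts as $\cE$. Hence $\cE-\cE_1$ is bounded and holomorphic outside $\mathcal D$; call its value at infinity $c_n$. Since $\cE_1$ is holomorphic on $\mathcal D$, Cauchy's formula on $\partial\mathcal D$ gives
\begin{equation}\label{eq:proj}
 \cE=\cE_1+c_n+O(E_ne^{-cn})\quad\text{on }i\R .
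\end{equation}

\emph{The Faber transform.} For finite $z\in\Sigma_\beta$, let $K_z(v)=\gamma/(v+zv^{1-\gamma})$. Since $\Rea(zv^{1-\gamma})\ge0$ in $\HH$, this function has positive real part, and $K_z(v)\sim\gamma/v$ at infinity. The Herglotz--Nevanlinna theorem gives a positive measure $\mathfrak m_z$ of mass $\gamma$ with $K_z(v)=\int(v-iy)^{-1}d\mathfrak m_z(y)$. Under $z'=-v^\gamma$, the differential $K_z(v)\,dv$ becomes $dz'/(z'-z)$. The residues at $z'=z$ and $z'=0$ give $\frac1{2\pi i}\int_\cF JK_z\,dv=f(z)$, as in \cite[Theorem~5.1]{ST}. Consequently
\[
 \int\cE_1(iy)\,d\mathfrak m_z(y)=f(z)-r^0(z),
\]
where $r^0$ is the sum of the principal parts of $\tilde r$ in the variable $z$. Set $r_n=r^0-\gamma c_n$. By \eqref{eq:proj},
\begin{equation}\label{eq:faber}
 f(z)-r_n(z)=\int\cE(iy)\,d\mathfrak m_z(y)+O(E_ne^{-cn}).
\end{equation}
Every step respects conjugation, which proves the last assertion.

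\emph{The error bound.} On $i\R$, formula \eqref{eq:err} reads $\cE/E_n=\omega\Psi^{-2n}F+O(1/n)$, where $F$ is continuous on $\partial\HH$, independent of $n$, and $|F|=\cT$. For $\beta=0$ the bound follows at once, since $\gamma=\kappa=2$.

Let $\beta>0$. By the maximum principle it suffices to take $z=-(iy_0)^\gamma$ with real $y_0\ne0$. On the closed half-plane, $K_z$ is continuous except for a simple pole of residue one at $iy_0$. By dilation and conjugation, $d\mathfrak m_z=\delta_{y_0}+|y_0|^{-1}\varkappa(y/y_0)\,dy$ for a fixed $\varkappa\in L^1(\R)$. The function $\Psi^{-2n}$ is bounded and tends to zero between $\partial\mathcal D$ and $i\R$, so it tends to zero weak-$*$ on $i\R$. The absolutely continuous part of \eqref{eq:faber} is therefore $o(E_n)$, uniformly for $y_0$ in compact subsets of $\R\setminus\{0\}$. For the remaining $y_0$, use that $\int\cT\,d\mathfrak m_z$ tends to $\gamma\cT(-1)$ as $y_0\to0$, and to $\gamma\cT(1)$ as $|y_0|\to\infty$.
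\end{proof}

\begin{corollary}[Approximants with prescribed exceptional poles]\label{cor:upper}
Let $l\ge0$ and $z_1,\dots,z_l\in\C\setminus(\Sigma_\beta\cup\Gamma_\beta)$. There are $r_n\in\RR_n$, real if $l=0$, with $l$ poles tending to these points and
\[
 \limsup\|f-r_n\|_{\Sigma_\beta}/E_n\le\kappa\exp\textstyle\sum_j\cP(z_j).
\]
In particular, $\eps_n\le(\kappa+o(1))E_n$.
\end{corollary}

\begin{proof}
Let $w_j$ be the first-sheet value of $w$ at $z_j$, and put $\Pi=\sum\cP(z_j)$. Take $\sigma=e^{p(1/w)}\prod_j(1-w_j/w)$ with a polynomial $p$. Then $\langle\log\cT\rangle_1=\Pi$. A term $\xi w^{-j}$ of $p(1/w)$ adds $\Rea\{(\xi(-\rho)^{-j}-\bar\xi)w^j\}$ to $\log\cT$. Since $\rho^{-j}>1$ for $j\ge1$, we can add any real trigonometric polynomial of mean zero in this way. Given $\delta>0$, we can thus arrange that $\log\cT\le\Pi+\delta$ on the circle and $\log\cT(\pm1)\le\Pi-\log\gamma$. If $l=0$, a real $p$ suffices.

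Near $z_j$ we have $s_0\to\sigma$ by Lemma~\ref{lem:amp}, so Hurwitz's theorem supplies the required zeros of $X_0$. At such a zero $X_+=-X_-$, and these values are nonzero because $\sigma$ has no zero on the second sheet. Thus the zeros are poles of $r_n$. A diagonal sequence with $\delta\to0$ finishes the proof.
\end{proof}

\section{Linear rigidity: from the excess to pole counts}\label{sec:rigid}

Throughout this section,
\begin{equation}\label{eq:standing}
 r\in\RR_n,\qquad\|f-r\|_{\Sigma_\beta}\le e^kE_n,\qquad1\le k\le c_0n,
\end{equation}
and $V$ is given by \eqref{eq:X}. Put $d_1=d_*/8$ and $d_0=(C_0k/N)^{1/3}$. We choose $C_0$ large, and then $c_0$ small; in particular $n$ is large and $3d_0<d_1$. There are three stages.
\begin{center}
\begin{tabular}{@{}p{.27\linewidth}p{.67\linewidth}@{}}
\toprule
Stage & Outcome\\
\midrule
Bound the distances & The distances of the poles from $\Gamma$, truncated at one, add up to $O(k)$ (Lemma~\ref{lem:dist}).\\[2pt]
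Control the amplitudes & Near an endpoint, each $s_j$ has $O(k)$ zeros in all scales together (Lemmas~\ref{lem:scale} and \ref{lem:sector}).\\[2pt]
Count along the arc & The counting function of the poles is $nx+O(k)$ (Proposition~\ref{prop:count}).\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Two estimates for holomorphic functions}
Both lemmas are proved in \ref{app:aux}. The first is classical.

\begin{lemma}[Jensen--Cartan estimates]\label{lem:cartan}
Let $K,K'$ be compact subsets of a plane domain $\Omega$. There is $C$ such that the following holds whenever $k\ge1$, $s$ is holomorphic in $\Omega$, $|s|\le1$, and $\max_{K'}|s|\ge e^{-k}$.
\begin{enumerate}
\item[\textup{(i)}] The number of zeros in $K$, the integral $\iint_K|s'/s|\,dA$, and the total variation of $\arg s$ along any segment or circular arc in $K$ are at most $Ck$.
\item[\textup{(ii)}] For $T\in\R$, the set $K\cap\{|s|\le e^{-Tk}\}$ is covered by disks of total radius at most $Ce^{-T/C}$.
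\end{enumerate}
\end{lemma}

We say that $s$ is \emph{controlled by $M$} on $\Omega$ if $|s|\le e^{Ck}M$ on $\Omega$, and $|s|\ge e^{-Ck}M$ at some point of a fixed compact subset. Lemma~\ref{lem:cartan} then applies to $s/(e^{Ck}M)$. By part (ii), every fixed disk in $\Omega$ contains such a point. So control passes to subdomains.

\begin{lemma}[Argument of a two-term sum]\label{lem:rolle}
Let $F_1,F_2$ be holomorphic and bounded by one in $|\xi|<3$. Suppose that each has modulus at least $e^{-k}$ somewhere in $|\xi|\le1$, where $k\ge1$. There is an absolute constant $C$ with the following property. If $T\ge Ck$ and $F_1+F_2e^{-T\xi}$ has no zero on $[0,1]$, then its argument changes by at most $Ck$ along $[0,1]$.
\end{lemma}

\subsection{Distances and amplitudes}
The first stage averages against the unweighted equilibrium measure, as in \cite[Lemma~4.8]{XZ}.

\begin{lemma}[Total distance from the arc]\label{lem:dist}
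$(n-m)+\sum_{j=1}^m\min\{1,\dist(u_j,\Gamma)\}\le Ck$.
\end{lemma}

\begin{proof}
Let $\lambda_0$ be the Green equilibrium probability measure of $\Gamma$ in $\HH$. Its potential $G_0$ equals a constant $c_\Gamma>0$ on $\Gamma$ and is smaller elsewhere. Proposition~\ref{prop:apriori}, Lemma~\ref{lem:amp}(iv), and \eqref{eq:s} give
\[
 \log|B|\le-NG-\tfrac12\log|\chi|+Ck\quad\text{on }\Gamma .
\]
Integrate against $\lambda_0$. By symmetry of the Green kernel, $-\sum G_0(u_j)\le-Nc_\Gamma+Ck$. Therefore
\[
 (n-m)c_\Gamma+\sum_j\{c_\Gamma-G_0(u_j)\}\le Ck .
\]
The arc is smooth up to its endpoints. Every point near it thus lies on a radius of a disk of fixed size in $\HH\setminus\Gamma$ that touches $\Gamma$ at the nearest point. Harnack's inequality in these disks gives $c_\Gamma-G_0\ge c\min\{1,\dist(\cdot,\Gamma)\}$.
\end{proof}

\begin{lemma}[Control at every scale]\label{lem:scale}
\textup{(i)} Each $s_j$ is controlled by $1$ on $\cA_j$ without the disks $|\eta|\le d_1/4$.

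\textup{(ii)} For $d_0\le d\le d_1$, each $s_j$ is controlled by $M(d)$ on $S_j\cap\{d/4<|\eta|<4d\}$, in the variable $\eta/d$. The constants do not depend on $d$ or on the large constant $C_0$.
\end{lemma}

\begin{proof}
(i) The upper bounds follow from Lemma~\ref{lem:amp} and Proposition~\ref{prop:apriori}. By \eqref{eq:jensen}, $|s_0|\ge e^\Lambda$ somewhere on $|w|=\varrho_0$, so $s_0$ is controlled. Hence $|s_0|\ge e^{-Ck}$ at some point of a fixed closed disk in $\cA_0\cap\cA_\pm$. There $|s_0-s_\pm|\le Ce^{k-cn}$ by Lemma~\ref{lem:amp}(iii). For small $c_0$ this controls $s_\pm$.

(ii) We have $M(d_*)\le Ce^k$. Part (i) and Lemma~\ref{lem:amp}(ii) give $M(d_*/2)\ge e^{-Ck}$. Since $\log M$ is convex in $\log d$, it follows that $M(4d)\le e^{Ck}M(d)$ for every $d\le d_1$. With Lemma~\ref{lem:amp}(ii), this proves the upper bounds.

A point of $|\eta|=d$ where $|\tilde\sigma|=M(d)$ lies within the angle $\pi/3$ of the bisector of some $S_j$. Since $Nd^3\ge C_0$, we get $|s_j|\ge M(d)/2$ there, and this $s_j$ is controlled. In the given annulus, Lemma~\ref{lem:amp}(iii) yields
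\begin{equation}\label{eq:overlap}
 |s_j-s_{j'}|\le e^{Ck-cNd^3}M(d)\quad\text{on }S_j\cap S_{j'} .
\end{equation}
As $Nd^3\ge C_0k$, control passes to the other two amplitudes as in (i).
\end{proof}

Counting zeros one dyadic scale at a time would lose a factor $\log(n/k)$. The next lemma avoids this by treating the three amplitudes as one function.

\begin{lemma}[Zeros in all scales together]\label{lem:sector}
In any fixed closed subsector of $S_j$, the function $s_j$ has $O(k)$ zeros with $2d_0\le|\eta|\le d_1$.
\end{lemma}

\begin{proof}
In each of the three overlaps of the sectors, fix a closed interval of directions that avoids the given subsector. Consider a dyadic scale $d=2^ld_0\le d_1$. By \eqref{eq:overlap} and Lemma~\ref{lem:cartan}(ii), the points with these directions and $d\le|\eta|\le3d$ at which the two amplitudes $s,s'$ satisfy $|s|\le2|s-s'|$ are covered by disks of total radius at most $Cd\exp(-cC_08^l)$. The directions that meet any such disk have total measure at most $C\sum_{l\ge0}\exp(-cC_08^l)$.

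For large $C_0$ we can therefore choose one ray in each overlap on which $|s'/s-1|<\frac12$ for $d_0\le|\eta|\le\frac32d_1$. Choose also circles free of zeros, with radii in $(d_0,2d_0)$ and $(d_1,\frac32d_1)$. The rays cut the annulus between them into three parts, one inside each sector. Apply the argument principle to the corresponding amplitude in each part, and add. The two contributions of each ray cancel up to $\pi/3$. The circular arcs contribute $O(k)$ by Lemmas~\ref{lem:scale}(ii) and \ref{lem:cartan}(i).
\end{proof}

\subsection{Counting and locating the poles}
On the upper half of the lens, \eqref{eq:ratio} gives the exact identity
\begin{equation}\label{eq:two}
 s_0=s_++\omega'e^{-2\tau_+}s_-\,e^{2\pi iNt},
\end{equation}
where $s_\pm$ are read on their own lifts of the lens. On the lower half the two terms exchange roles. Suppose that $u(x)$ lies outside the disks $|\eta|<d_0$. By Lemma~\ref{lem:scale}, both coefficients in \eqref{eq:two} are then controlled by a common number $M_x$ on the disk $|t-x|<3\alpha\hat x$, uniformly in $x$. This disk lies in $\cL_{4\alpha}$.

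\begin{proposition}[The counting function]\label{prop:count}
All but $O(k)$ poles lie in $\cL_\alpha$. The number $\mathcal N(x)$ of poles in $\cL_\alpha$ with $\Rea t\le x$ is $nx+O(k)$, uniformly for $0\le x\le1$.
\end{proposition}

\begin{proof}
We apply the argument principle to $X_0=b_0s_0$. A contour that passes through a zero is shifted slightly.

\emph{Cross-cuts.} Let $I_x=\{x+iy:|y|\le\alpha\hat x\}$, with $u(x)$ outside the disks $|\eta|<d_0$. Put $t=x+i\alpha\hat x\xi$ in \eqref{eq:two}. Lemma~\ref{lem:rolle} applies with $T=2\pi\alpha N\hat x\ge cC_0k$. So $\arg s_0$ changes by $O(k)$ along the upper half of $I_x$, and likewise along the lower half.

\emph{Loops around an endpoint.} For $2d_0\le d\le d_1$, take the cross-cut $I_x$ whose ends lie on the circle $|\eta|=d$. Close it by the arc of this circle outside the lens. That arc lies in a closed subsector of $S_0$, so $\arg s_0$ changes by $O(k)$ along it, by Lemma~\ref{lem:scale}(ii). From one bank to the other, $\frac23\eta^3$ goes from $i\pi\hat x$ to $-i\pi\hat x$. Thus $\arg b_0$ increases by $2\pi N\hat x+O(1)$, and the loop encloses $n\hat x+O(k)$ poles.

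\emph{Poles outside the lens.} The loop with $d=3d_0$ shows that $O(k)$ poles have $|\eta|\le2d_0$. By Lemma~\ref{lem:sector}, $O(k)$ poles outside $\cL_\alpha$ have $2d_0\le|\eta|\le d_1$. The other poles outside $\cL_\alpha$ are at a fixed distance from $\Gamma$, and Lemma~\ref{lem:dist} bounds their number by $O(k)$. This proves the first assertion. The loops now give $\mathcal N(x)=nx+O(k)$ for $x\le x_*$, and $\mathcal N(1)-\mathcal N(x)=n(1-x)+O(k)$ for $x\ge1-x_*$, where $x_*>0$ is the fixed value corresponding to $d=d_1$. Values of $\hat x$ below the smallest loop are covered by monotonicity.

\emph{The middle of the arc.} For $x_*<x\le1-x_*$, use the boundary of the part of $\cL_\alpha$ between $I_{x_*}$ and $I_x$. Along its upper and lower sides $\arg s_0$ changes by $O(k)$, by Lemma~\ref{lem:scale}(i). Up to factors independent of $n$ and unimodular constants, $b_\pm$ equals $e^{\mp\pi iNt}$. So $\arg b_0$ contributes $2\pi N(x-x_*)+O(1)$, and $\mathcal N(x)-\mathcal N(x_*)=n(x-x_*)+O(k)$.
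\end{proof}

\begin{lemma}[Transversal localization]\label{lem:height}
Let $y_*=C_1(k/n)\log(n/k)$, with $C_1$ large. Only $O(k)$ poles in $\cL_\alpha$ have $|\Ima t|\ge2y_*$.
\end{lemma}

\begin{proof}
We treat the upper half. Cover $\cL_\alpha\cap\{\Ima t\ge2y_*\}$ by disks $|t-x|<2\alpha\hat x$ whose enlargements $|t-x|<3\alpha\hat x$ have bounded overlap. For large $C_1$, the enlargements avoid $|\eta|\le2d_0$. In one of them, \eqref{eq:two} gives
\[
 |s_0-s_+|\le\delta:=e^{Ck-2\pi Ny_*}M_x\qquad\text{for }\Ima t\ge y_* .
\]
By Lemma~\ref{lem:cartan}(ii), the part of $\{|s_+|<2\delta\}$ in $|t-x|\le\frac52\alpha\hat x$ is covered by disks of total radius at most $C\hat x(k/n)^{cC_1}$. For large $C_1$ this is less than $\frac14\min(y_*,\alpha\hat x)$.

A pole in the smaller disk with $\Ima t\ge2y_*$ is a zero of $s_0$, so it lies in a component of $\{|s_+|<2\delta\}$. This component is relatively compact in $\{|t-x|<\frac52\alpha\hat x,\ \Ima t>y_*\}$. By Rouch\'e's theorem, $s_0$ and $s_+$ have equally many zeros in it. Finally, Lemmas~\ref{lem:scale}(i) and \ref{lem:sector} show that $s_+$ has $O(k)$ zeros in the part of $\cL_{4\alpha}$ outside the disks $|\eta|<2d_0$.
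\end{proof}

\begin{proof}[Proof of \eqref{eq:match} and \eqref{eq:BL}]
By Corollary~\ref{cor:upper}, $\eps_n\le CE_n$. The error bound in \eqref{eq:standing} therefore holds with $k=\Delta_n(r)+C$, which is comparable to $1+\Delta_n(r)$. If $k>c_0n$, both statements are trivial, with $m'=0$.

Otherwise, list the poles in $\cL_\alpha$ with $|\Ima t|<2y_*$ as $t_j=x_j+iy_j$, in order of increasing $x_j$. By Proposition~\ref{prop:count} and Lemma~\ref{lem:height}, their counting function is $nx+O(k)$. This gives $m'\ge n-Ck$ and the first two bounds in \eqref{eq:match}. Koebe's theorem in the disk $|t-t_j|<|y_j|$ and \eqref{eq:lens} give
\[
 |y_j|+|\zeta(t_j)-\zeta(x_j)|\le C|y_j|\hat x_j^{-1/3}\le C\dist(u(t_j),\Gamma).
\]
By Lemma~\ref{lem:dist}, these quantities add up to $O(k)$. This proves the third bound.

Let $\|F\|_\infty+\operatorname{Lip}F\le1$. Changing the scale from $N$ to $n$ moves each pole by chordal distance $O(1/n)$. Hence $n\int F\,d\mu_n(r)=\sum_jF(\zeta(x_j))+O(k)$. The variation of $F\circ\zeta$ on $[0,1]$ is bounded, so integration by parts against the counting function shows that the last sum is $n\int_0^1F(\zeta(x))\,dx+O(k)$. This is \eqref{eq:BL}.
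\end{proof}

\section{The price of exceptional poles}\label{sec:price}

An exceptional pole is a zero of $s_0$, and Jensen's formula on the annulus weights a zero at $w$ by $\log(|w|/\rho)$. To use this, we merge the three amplitudes in a limit. On the half-line, the two sides of the slit supply an additional factor two.

\begin{proposition}[Jensen inequality for approximants]\label{prop:price}
For infinitely many $n$, let $r_n\in\RR_n$ have $m_n$ poles and error at most $e^{D_n}E_n$, where $-1\le D_n=o(n)$. Put $k_n=2+D_n$. For every open neighborhood $U$ of $\Gamma$,
\[
 Q_n:=2\ell(n-m_n)+\sum_{u_j\notin U}\cP(u_j)\le D_n-\log\kappa+o(k_n).
\]
If $D_n\to D<\infty$ and the associated functions $\sigma_n$ converge locally uniformly to $\sigma$, then $\sigma\not\equiv0$ and $\sum_{\sigma(w)=0}\log(|w|/\rho)\le D-\log\kappa$.
\end{proposition}

\begin{proof}
We may pass to subsequences freely, so let $D_n\to D\le\infty$.

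\emph{A subharmonic limit.} By Lemma~\ref{lem:amp} and Proposition~\ref{prop:apriori}, one constant bounds $k_n^{-1}\log|s_j|$ from above on each compact subset of $\cA_j$, for large $n$. By Lemma~\ref{lem:scale}(i), these functions do not tend to $-\infty$ locally uniformly. Along a subsequence they therefore converge in $L^1_{\rm loc}$ to subharmonic functions \cite[Theorem~4.1.9]{Hor}. On compact subsets of an overlap, $|s_j-s_{j'}|\le e^{-cn}$. Since $n/k_n\to\infty$, the limits agree there. They define a function $v$ that is subharmonic and bounded above on $\cA\setminus\{a_\pm\}$, and hence subharmonic on $\cA$. Let $\mu$ be its Riesz measure. If $D<\infty$, we may assume that $\sigma_n\to\sigma$, and then $v=(2+D)^{-1}\log|\sigma|$.

\emph{The outer boundary.} Circular means are convex in $\log\varrho$. Choose $\varrho\in(\varrho_0,1)$ at which $\langle v\rangle_\varrho$ is differentiable, and let $\Upsilon$ be the value of the tangent line at $\log\rho$. Convergent convex functions have convergent tangents at such a point, so \eqref{eq:jensen} gives
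\[
 \Upsilon=\lim k_n^{-1}\Bigl\{\Lambda+2\ell(n-m_n)+\sum_{|w(u_j)|>\varrho}\cP(u_j)\Bigr\}.
\]
Jensen's formula for $v$ reads
\begin{equation}\label{eq:jv}
 \langle v\rangle_{\rho+}=\Upsilon+\int_{|w|\le\varrho}\log(|w|/\rho)\,d\mu .
\end{equation}
The set $\{u\notin U:|w(u)|\le\varrho\}$ is compact in $\cA_0$, and $k_n^{-1}\sum\delta_{u_j}\to\mu$ vaguely on $\cA_0$. Consequently
\begin{equation}\label{eq:low}
 \limsup k_n^{-1}(\Lambda+Q_n)\le\langle v\rangle_{\rho+}.
\end{equation}

\emph{The inner boundary.} The function $\log(|\sigma_n|+Ce^{D_n}/n)$ is bounded and subharmonic on $\cA$, and at most $Ck_n$. By Lemma~\ref{lem:amp}(i), it dominates $\log|s_\pm|$ near $|w|=\rho$. By \eqref{eq:bdry}, its mean on $|w|=\rho$ is at most $\Lambda+D_n+O(1/n)$. By convexity, its mean on $|w|=\varrho'$ exceeds this bound by at most $Ck_n\log(\varrho'/\rho)$. Letting $n\to\infty$ and then $\varrho'\downarrow\rho$, we obtain
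\begin{equation}\label{eq:up}
 \langle v\rangle_{\rho+}\le\lim k_n^{-1}(\Lambda+D_n-\log\kappa),
\end{equation}
provided that $\beta>0$ or $D=\infty$.

\emph{The half-line.} We now prove \eqref{eq:up} for $\beta=0$ and $D<\infty$. We may assume that $\omega$ is constant. If uniformly bounded holomorphic functions converge inside an annulus, their boundary values converge weak-$*$. By \eqref{eq:s} and Lemma~\ref{lem:amp}(i), it follows that on $i\R$
\[
 Z_n:=B\Psi^n\frac{f-r_n}{E_n}=\frac{\omega\sigma_n(u^*)}{\chi q}+O(1/n)\ \to\ Z:=\frac{\omega\sigma(u^*)}{\chi q}\quad\text{weak-}* .
\]
Put $\Theta_n(u)=\Psi(u)^{2n}B(u)/B(-u)$. Since $1/B(-u)$ is a Blaschke product, $|\Theta_n|\le|\Psi|^{2n}$ in $\HH$, with equality on $i\R$. Therefore $\Theta_n^j\to0$ and $Z_n\Theta_n^j\to0$ weak-$*$ for each $j\ge1$. The error is a function of $z=-u^2$, so
\[
 Z_n(u)\Theta_n(u)^{-j}=Z_n(-u)\Theta_n(-u)^{j-1}.
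\]
For $|\xi|<1$, the Poisson kernels $\mathcal K_n=1+2\Rea\sum_{j\ge1}(\xi\Theta_n)^j\ge0$ thus satisfy
\[
 \mathcal K_n\to1,\qquad Z_n\mathcal K_n\to Z(u)+\bar\xi Z(-u)\quad\text{weak-}* .
\]
Since $|Z_n|\le e^{D_n}$, varying $\xi$ gives $|Z(u)|+|Z(-u)|\le e^D$ almost everywhere. Hence $|Z(u)Z(-u)|\le e^{2D}/4$. The map $u\mapsto-u$ preserves circular means, because $w(-u)=1/w(u)$. So the mean of $\log|\sigma|$ on $|w|=\rho$ is at most $\Lambda+D-\log2$, and Fatou's lemma gives \eqref{eq:up}.

The first assertion follows from \eqref{eq:low} and \eqref{eq:up}. For the second, use $\Upsilon\ge\Lambda/(2+D)$ in \eqref{eq:jv} and let $\varrho\uparrow1$.
\end{proof}

Apply the proposition with $D_n=\max\{-1,\log(\eps_n/E_n)\}$. Since $Q_n\ge0$, it combines with Corollary~\ref{cor:upper} to give
\begin{equation}\label{eq:norm}
 \eps_n=(\kappa+o(1))E_n,
\end{equation}
and the same formula for the best error with real coefficients. For $\beta=L=0$ and real coefficients, this is Aptekarev's theorem \cite{Apt}. We use \eqref{eq:norm} to pass between $D_n$ and the excess.

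\begin{proof}[Proof of Theorem~\ref{thm:price}]
If (i) failed for some $\delta$ and $U$, there would be counterexamples $r_n$ with $(1+\Delta_n(r_n))/n\to0$. By \eqref{eq:norm}, Proposition~\ref{prop:price} applies to them with $D_n=\Delta_n(r_n)+\log\kappa+o(1)$, which is a contradiction. For (ii), take the sequence of Corollary~\ref{cor:upper}. Its excess has upper limit at most $\sum\cP(z_j)$ by \eqref{eq:norm}, and lower limit at least this sum by (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $\Delta^*=\limsup\Delta_n(r_n)<\Delta_\beta$. On both banks of $\Gamma$ we have $\log(|w|/\rho)\ge\Delta_\beta$. Choose a small neighborhood $U$ of $\Gamma$ so that $\log(|w|/\rho)>\Delta^*$ on both sheets over $\overline U$. Every nonzero term of $Q_n$ is at least $\Delta_\beta$. Proposition~\ref{prop:price} therefore shows that, for large $n$, there are exactly $n$ poles, all in $U$. It also shows that no limit of the bounded sequence $\sigma_n$ vanishes over $\overline U$. Thus $|\sigma_n|\asymp1$ there.

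Remove the disks $N|\eta|^3<C_2$, with $C_2$ large. On the rest of $U$, Lemma~\ref{lem:amp}(i),(ii) gives $|s_0|\asymp1$ outside $\cL_\alpha$, and $|s_\pm|\asymp1$ inside. So each pole in this set lies in $\cL_\alpha$, and \eqref{eq:two} forces $|\Ima t|\le C/n$.

By Proposition~\ref{prop:count} with bounded $k$, each removed disk contains $O(1)$ poles. These lie within $O(n^{-2/3})$ of the endpoint. Number first the poles in the disk at $a_-$, then the poles outside both disks by increasing $\Rea t$, and last the poles in the disk at $a_+$. In the middle group $|t_j-j/n|\le C/n$, and \eqref{eq:lens} gives \eqref{eq:all}.

Best approximants have excess zero. The best approximants with real coefficients have excess $o(1)$, by Corollary~\ref{cor:upper} and \eqref{eq:norm}. Finally, given $\Delta'>\Delta_\beta$, choose $z$ with $\cP(z)<\Delta'$. Theorem~\ref{thm:price}(ii) gives a sequence whose excess tends to $\cP(z)$ and which has a scaled pole tending to $z\notin\Gamma_\beta$.
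\end{proof}

\section{Optimality and consequences}\label{sec:cons}

We complete Theorem~\ref{thm:linear}, show that its logarithm is needed, and return to the unscaled poles.

\begin{proof}[Proof of optimality in Theorem~\ref{thm:linear}]
The measure $\nu_\beta$ gives mass $O(\delta)$ to each disk of radius $\delta$. So for any set of at most $n$ points, half of its mass lies at distance at least $c/n$ from that set. Testing with a multiple of the distance function gives $d_{\rm BL}(\mu_n(r),\nu_\beta)\ge c/n$ for every $r\in\RR_n$.

By \eqref{eq:norm}, there is $C_3\ge1$ with $\eps_{j-1}\le e^{C_3}\eps_j$ for all $j\ge1$. Put $l=\lfloor D/C_3\rfloor$, and let $r$ be a best approximant from $\RR_{n-l}$. Then $\Delta_n(r)\le D$, and the constant test function gives $d_{\rm BL}\ge l/n$. The two bounds together prove the claim. This waste of degree is the device of \cite[Appendix~C.5]{XZ}.
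\end{proof}

\begin{remark}[Why the logarithm is needed]\label{rem:log}
Let $w_0$ be the value of $w$ at $t=\frac12$ on the plus bank, and apply Proposition~\ref{prop:real} to $\sigma=1-w_0/w$. The resulting approximants have bounded excess. By \eqref{eq:match}, at least $c\sqrt n$ of their poles satisfy $|t-\frac12|\le n^{-1/2}$. At these points the amplitudes of the construction satisfy $|s_+|\le Cn^{-1/2}$ and $|s_-|\ge c$, by Lemma~\ref{lem:amp}(i). Since $b_+s_++b_-s_-=0$ there, \eqref{eq:ratio} gives $n\Ima t\ge c\log n$.
\end{remark}

\begin{corollary}[Escape of all poles]\label{cor:escape}
Let $h=1$, $r_n\in\RR_n$, and $\limsup\Delta_n(r_n)<\Delta_\beta$. This includes best approximants with real or complex coefficients. Then
\[
 \frac1n\min_{p\text{ a pole of }r_n}\dist(p,\Sigma_\beta)\longrightarrow\dist(\Gamma_\beta,\Sigma_\beta)>0,
\]
and $\limsup\|f_1-r_n\|_K^{1/n}\le\rho_\beta$ for every compact $K\subset\C$.
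\end{corollary}

\begin{proof}
By \eqref{eq:all}, the set of scaled poles converges to $\Gamma_\beta$ in the Hausdorff metric, which gives the limit. After scaling, $K\setminus\Sigma_\beta$ corresponds to points $u\in O_+$ that tend uniformly to zero. All zeros of $B$ stay near $\Gamma$, so $|B\Psi^n|\ge e^{-Cn|u|}=e^{-o(n)}$ at these points. Since $s_-$ is bounded there, \eqref{eq:s} gives $|f-r_n|\le E_ne^{o(n)}$. On $\Sigma_\beta$ the error is $O(E_n)$.
\end{proof}

\section{Conclusions}

For a fixed sector and a fixed $\varphi$-function, the excess of an approximant controls its poles linearly, and this order is optimal. The least asymptotic cost of a scaled pole at a fixed point off the arc is the factor $|w|/\rho_\beta$ in the error, where $w$ is the annulus coordinate of that point. The infimum of these factors is the exact threshold for rigidity of all poles.

Two questions are not settled here. Our constants depend on $\beta$ and $L$, and we have not determined their behavior as $\beta\uparrow\pi$ or $L\to\infty$. When the excess is a fixed multiple of $n$, we obtain the order of the deviation from $\nu_\beta$, but not the best rate compatible with a prescribed pole distribution.

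\appendix
\section{Auxiliary estimates for holomorphic functions}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:cartan}]
First let $\Omega=\{|z|<4\}$ and $K=K'=\{|z|\le1\}$. By Jensen's inequality, $s$ has $l\le Ck$ zeros $z_j$ in $|z|\le3$. Write $s=e^{F}\prod(z-z_j)$ there. On $|z|=7/2$ the product has modulus at least $2^{-l}$, so the maximum principle gives $\Rea F\le Ck$ on $|z|\le3$. At some point of $K$ we have $\Rea F\ge-Ck$. The inequalities of Harnack and Borel--Carath\'eodory give $|\Rea F|+|F'|\le Ck$ on $K$.

Part (i) follows, because each linear factor contributes a bounded amount. By Cartan's lemma \cite[Lecture~11]{Lev}, $\prod|z-z_j|\ge\delta^l$ outside disks of total radius at most $2e\delta$. For $\delta\le1$, it follows that $|s|>(\delta/e)^{Ck}$ on the rest of $K$. This is (ii).

In general, cover $K\cup K'$ by finitely many open disks whose union is connected and whose fourfold enlargements lie in $\Omega$. Part (ii) carries the hypothesis from any disk to an overlapping one, with $Ck$ in place of $k$. Apply the special case to each disk.
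\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rolle}]
Put $G_j(\xi)=F_j(\xi)\overline{F_j(\bar\xi)}$ and
\[
 \mathcal W=G_2'G_1-G_2G_1'-2TG_1G_2 .
\]
Cauchy's estimate gives $|\mathcal W|\le CT$ for $|\xi|<2$. Both parts of Lemma~\ref{lem:cartan}, applied to the four factors, give a point of the unit disk where $|G_1G_2|\ge e^{-Ck}$ and $|G_2'/G_2-G_1'/G_1|\le Ck\le T$. There $|\mathcal W|\ge Te^{-Ck}$. Hence $\mathcal W$, $F_1$, and $F_2$ have $O(k)$ zeros on $[0,1]$.

Between consecutive zeros, $|F_2e^{-T\xi}/F_1|^2=e^{-2T\xi}G_2/G_1$ is monotone. So $[0,1]$ splits into $O(k)$ closed intervals, on each of which one term of $F_1+F_2e^{-T\xi}$ is at least as large in modulus as the other. This term has no zero on its interval, since the sum has none. Its argument differs from that of the sum by at most $\pi/2$. The total variation of $\arg F_1$ and $\arg F_2$ is $O(k)$ by Lemma~\ref{lem:cartan}(i), and the result follows.
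\end{proof}

\end{document}
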